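# PRIOR-FREE STOPPING IN MULTISTAGE DECISION PROBLEMS

Claude

*Autonomous unpublished manuscript*

One known treatment and $r$ unknown treatments, all with bounded responses, are available in a trial with $D$ stages and a random number $N$ of patients. A *stopping strategy* never leaves the known treatment after using it.

When the distribution of $N$ is regular, every strategy can be replaced by a randomized stopping strategy that gives each treatment to the same expected number of patients, whatever the true response distributions. No prior is involved. For other distributions of $N$ the same construction multiplies the regret by at most an explicit factor.

Regularity is shown to be necessary unless $r=1$ and $D=2$. In that case the necessary and sufficient condition is that $E(N-k)^+/EN$ be submultiplicative in $k$.

For $r\ge2$ and arbitrary $N$, the sharp bound on the ratio of the optimal Bayes utility to the best utility of a stopping strategy is $1+[(r-r^{1/D})/(r-1)]^D$.

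*Key words and phrases.* Multistage trial, regular discounting, complete class, mean residual life.

**1. Introduction.** A patient who receives a known treatment tells the experimenter nothing, so it is tempting to withhold that treatment until experimentation is over. When the number of patients is uncertain this can be a mistake. It may pay to use the known treatment while waiting to see whether the trial will last long enough to justify an experiment.

Berry and Fristedt (1979) considered sequential trials with one known and one unknown Bernoulli treatment. They showed that waiting is unnecessary for all priors if and only if the discount sequence is regular. This extended results of Bradt, Johnson, and Karlin (1956) and Bellman (1956). More general responses are treated in Berry and Fristedt (1985, Chapter 5). Witmer (1986) carried the sufficiency of regularity over to a fixed number of stages, and showed by example that it is not necessary when there are two. For several independent unknown treatments, sequential sampling, and geometric discounting, the index theorem shows that waiting is unnecessary; see Whittle (1980).

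These results concern strategies that are optimal for a prior. We ask whether the prior, or optimality, plays any part. Given an *arbitrary* strategy, can the known treatment be moved to the last stage without changing the expected number of patients on any treatment, at any value of the unknown parameters? We determine when this can be done, and we bound the loss when it cannot.

We now describe the model. Responses lie in $[0,1]$. Treatment 1 has a known response distribution. The *state* $\omega$ specifies the response distributions of treatments $2,\dots,r+1$. Given $\omega$, responses are independent, and treatment $j$ has mean $\theta_j=\theta_j(\omega)$. The number of patients $N\ge1$ has distribution $Q$ and finite mean, and is independent of everything else. Put

$$\alpha_t=P(N\ge t),\qquad \gamma_t=\sum_{i\ge t}\alpha_i .$$

We call $\alpha_t$ the *weight* of patient $t$. The total weight is $\gamma_1=EN$.

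A strategy has $D\ge2$ stages. At the start of each stage it chooses the stage's length and the treatment of each of its patients, using the responses from earlier stages. The first $D-1$ stages are finite and may be empty, and the last contains all remaining patients. We write $D=\infty$ for the sequential problem, in which each patient is a stage.

Strategies may be randomized. Responses to treatment 1 can be simulated, so we may assume that strategies ignore them.

Let $j_t$ be the treatment that strategy $\tau$ assigns to patient $t$. The *allocation* of $\tau$ is the collection of functions

$$n_j(\tau,\omega)=E_\omega\sum_t\alpha_t\,1\{j_t=j\},\qquad j=1,\dots,r+1 .$$

These are the expected numbers of patients on the treatments, and they sum to $\gamma_1$. The utility and the regret are

$$u(\tau,\omega)=\sum_j\theta_j\,n_j(\tau,\omega),\qquad R(\tau,\omega)=\sum_j\Big(\max_i\theta_i-\theta_j\Big)n_j(\tau,\omega).$$

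A *stopping strategy* is one for which $j_t=1$ implies $j_{t+1}=1$. For finite $D$, the stages of a stopping strategy can be cut so that treatment 1 appears only in the last.

Conversely, the last stage of any strategy can be given over to a single treatment, drawn with probability proportional to the weight originally assigned to it in that stage. This leaves the allocation unchanged, and we call the resulting last stage *pure*. Thus stopping strategies have the same allocations as strategies that use treatment 1 in the last stage only.

Given a prior on $\omega$, let $U$ be the supremum of the expected utility over $D$-stage strategies, and let $V$ be the supremum over $D$-stage stopping strategies. The unknown treatments may be dependent under the prior.

Matching expected frequencies of actions by a simpler randomized rule is an old idea in Markov decision theory (Derman and Strauch, 1966). There the time of each action is preserved, whereas here treatments must be moved between patients of different weights. Constant-factor guarantees for other restricted bandit strategies were given by Farias and Madan (2011), for policies that never return to a discarded arm, and by Sellke and Valiant (2026), for Thompson sampling.

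Section 2 contains the main construction. In Section 3 we find, for every $r$ and $D$, the distributions on $N$ for which stopping strategies suffice. In Section 4 we find the greatest possible loss from their use with several unknown treatments.

**2. Replacing a strategy by a stopping strategy.** For $\alpha_t>0$ let

$$m_t=\gamma_t/\alpha_t=E(N-t+1\mid N\ge t),$$

the expected number of patients still to be treated when patient $t$ arrives. Berry and Fristedt call the discount sequence *regular* if $\gamma_t\gamma_{t+2}\le\gamma_{t+1}^2$ for all $t$. Since $\gamma_{t+1}/\gamma_t=1-1/m_t$, this says that $m_t$ is nonincreasing.

DEFINITION. The *irregularity* of $Q$ is

$$\delta=\sup_{s\le t,\ \alpha_t>0}\frac{\alpha_t(m_t-m_s)}{\gamma_1}. \tag{1}$$

Thus $\delta=0$ if and only if $Q$ is regular. Also $\delta\le\gamma_2/\gamma_1<1$, because $m_s\ge1$.

THEOREM 1. *For any $Q$, $r$, and $D$, and any $D$-stage strategy $\tau$, there is a $D$-stage stopping strategy $\sigma$ such that*

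$$(1-\delta)\,n_j(\sigma,\omega)\le n_j(\tau,\omega)\quad\text{for all } j \text{ and all }\omega. \tag{2}$$

PROOF. Put $W_t=(\gamma_t-\delta\gamma_1)^+/(1-\delta)$. Then $W_1=\gamma_1$, $W_t$ decreases to zero, and

$$W_t-W_{t+1}\le\alpha_t/(1-\delta). \tag{3}$$

The strategy $\sigma$ runs $\tau$ on imaginary patients $t=1,2,\dots$. At step $t$ let $s=s_t\le t$ be the first real patient not yet assigned, and let $j_t$ be the treatment called for by $\tau$. Put $s'=s$ if $j_t=1$ and $s'=s+1$ otherwise. With probability

$$p_t=\frac{W_{t+1}}{W_t}\cdot\frac{\gamma_s}{\gamma_{s'}}$$

$\sigma$ *continues*, and otherwise it *commits*. We take $p_t=0$ if $W_{t+1}=0$.

- If $\sigma$ commits, it gives $j_t$ to patient $s$ and to all later patients.
- If it continues and $j_t=1$, it goes to step $t+1$ without assigning anyone.
- If it continues and $j_t\ne1$, it gives $j_t$ to patient $s$ and goes to step $t+1$. That patient's response serves as the response of imaginary patient $t$.

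We must check that $p_t\le1$. Suppose $W_{t+1}>0$, so that $\gamma_{s'}\ge\gamma_{t+1}>0$. The case $s'=s$ is clear. If $s'=s+1$, then (1) gives $\gamma_t-\delta\gamma_1\le\alpha_tm_s$, and hence

$$\frac{W_{t+1}}{W_t}=1-\frac{\alpha_t}{\gamma_t-\delta\gamma_1}\le1-\frac1{m_s}=\frac{\gamma_{s+1}}{\gamma_s}.$$

Treatment 1 is given only upon commitment, so $\sigma$ is a stopping strategy. The calls within a stage of $\tau$ are known when that stage begins, and the corresponding coins can be tossed then. So $\sigma$ needs responses only when $\tau$ does, and $D$ stages suffice.

Fix $\omega$. We may generate the whole imaginary run of $\tau$ first, and toss the coins of $\sigma$ with independent uniform variables. Condition on the run, which determines every $j_t$ and $s_t$. The probability that $\sigma$ reaches step $t$ is

$$p_1\cdots p_{t-1}=W_t/\gamma_{s_t},$$

interpreted as zero if $W_t=0$. In particular, $\sigma$ commits almost surely during any unending string of calls for treatment 1, so every real patient is assigned.

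If step $t$ is reached, the unassigned patients have weight $\gamma_{s_t}$. Otherwise none are left. The expected weight unassigned before step $t$ is therefore $W_t$. It follows that the expected weight assigned at step $t$ is $W_t-W_{t+1}$, and all of it goes to $j_t$. Thus

$$n_j(\sigma,\omega)=E_\omega\sum_t(W_t-W_{t+1})\,1\{j_t=j\},$$

and (2) follows from (3). □

EXAMPLE 1. Let $N$ be geometric with mean $1/p$. Then $\sigma$ obeys every call for an unknown treatment. At each call for treatment 1 it adopts that treatment permanently with probability $p$, and otherwise skips the call.

When $\delta=0$, both sides of (2) sum over $j$ to $\gamma_1$. So equality holds throughout.

COROLLARY 1. *If $Q$ is regular, every $D$-stage strategy has the same allocation as some $D$-stage stopping strategy.*

COMMENT. Averaging over a prior gives $U=V$. For one unknown Bernoulli treatment this recovers the sufficiency theorems of Berry and Fristedt (1979) and Witmer (1986). Corollary 1 applies equally to any number of treatments and to minimax problems. It also preserves constraints, such as a bound in every state on the expected number of patients given an inferior treatment.

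The regret is a nonnegative combination of the $n_j$, which gives a second consequence.

COROLLARY 2. *For any $Q$, the strategy of Theorem 1 satisfies $R(\sigma,\omega)\le R(\tau,\omega)/(1-\delta)$ for all $\omega$. Hence restriction to stopping strategies multiplies the Bayes regret, and the minimax regret, by at most $1/(1-\delta)$.*

In particular, if $m_t\le\kappa m_s$ whenever $s\le t$, then $\delta\le1-1/\kappa$ and the factor is at most $\kappa$. The next example shows that the factor $1/(1-\delta)$ is often exact.

EXAMPLE 2. Take Bernoulli responses with $r=1$, $\theta_1=\frac12$, and $\theta_2\in\{0,1\}$. Let $P(\theta_2=0)=m_1P(\theta_2=1)$, and put $b=\frac12P(\theta_2=1)$. Until treatment 2 has been tried, the expected regret per patient is $b$ on treatment 1 and $m_1b$ on treatment 2. Since $m_1=\gamma_1$, every stopping strategy has Bayes regret at least $b\gamma_1$.

Now give treatment 1 to the first $t-1$ patients, treatment 2 to patient $t$, and the better treatment thereafter. This takes two stages and has Bayes regret

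$$b(\gamma_1-\gamma_t+m_1\alpha_t)=b[\gamma_1-\alpha_t(m_t-m_1)].$$

So the factor $1/(1-\delta)$ is attained whenever (1) is unchanged by the restriction $s=1$.

This holds for all mixtures of geometric distributions, for which $\gamma_t$ is log-convex and $m_t$ is nondecreasing. It also holds in Witmer's Example 2, where $Q(1)=0.9$ and $Q(10)=0.1$. There the worst factor, over all priors and all numbers of treatments, is exactly $190/119$.

**3. Distributions on $N$ for which stopping strategies suffice.** Fix $r$ and $D$, and consider two properties of $Q$.

(A) Every $D$-stage strategy has the same allocation as some $D$-stage stopping strategy.

(B) $U=V$ for every known treatment and every prior.

Clearly (A) implies (B), and regularity implies (A) by Corollary 1. For the converses we need three lemmas. If $Q$ is not regular, there are $t$ and $\kappa$ such that

$$\alpha_{t+1}>0,\qquad 1\le m_t<\kappa<m_{t+1}. \tag{4}$$

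The first lemma shows that three stages are enough for the converse that Berry and Fristedt proved for sequential trials.

LEMMA 1. *Suppose that (4) holds, and that either $D\ge3$ or $t=1$. Then $U>V$ for some trial with Bernoulli responses and a two-point prior.*

PROOF. Further unknown treatments can be made copies of treatment 2, so let $r=1$. Take $\theta_1=\frac12$ and $\theta_2\in\{0,1-\varepsilon\}$, with $0<\varepsilon<\frac12$. Choose the prior so that the Bayes regret is a positive multiple of

$$n_2(\tau,0)+\kappa^{-1}\varepsilon^{1-t}\,n_1(\tau,1-\varepsilon). \tag{5}$$

Consider a nonrandomized stopping strategy. Let $J\le\infty$ be the number of times it uses treatment 2 if that treatment always fails. Then (5) is at least

$$\gamma_1-\gamma_{J+1}+\kappa^{-1}\varepsilon^{J+1-t}\gamma_{J+1}.$$

For $J=t-1$ this equals $\rho=\gamma_1-\gamma_t+\gamma_t/\kappa$. For $J\ge t$ it is at least $\gamma_1-\gamma_t+\alpha_t$, which exceeds $\rho$ by (4). For $J<t-1$ it is at least $\gamma_t/(\kappa\varepsilon)$. So for small $\varepsilon$ no stopping strategy, randomized or not, makes (5) less than $\rho$.

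Now give treatment 2 to the first $t-1$ patients, and keep it forever if there is a success. Otherwise use a second stage in which patient $t$ receives treatment 1 and patient $t+1$ receives treatment 2. Finish with treatment 2 if the latter is a success, and with treatment 1 if not. For this strategy (5) equals

$$\gamma_1-\gamma_t+\alpha_{t+1}+\frac{\alpha_t+\varepsilon\gamma_{t+2}}{\kappa}=\rho-\frac{\gamma_{t+1}-\kappa\alpha_{t+1}-\varepsilon\gamma_{t+2}}{\kappa}.$$

By (4) this is less than $\rho$ for small $\varepsilon$. When $t=1$ the first stage is empty and can be omitted. □

With two stages we need finer control over the arrival of information. A *marker problem* has a prior on finitely many states. Treatment $j\ge2$ has an unobserved real payoff $d_j(\omega)$, and each use of it produces an observed marker from a finite set. Given $\omega$, markers are independent, with distributions depending on $j$ and $\omega$. Treatment 1 has payoff $d_1=0$ and no marker. The *gain* of a strategy is $E\sum_t\alpha_td_{j_t}(\omega)$.

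LEMMA 2. *Suppose that in some marker problem the supremum of the gain over two-stage strategies exceeds its supremum over two-stage stopping strategies. Then $U>V$ in some two-stage trial with the same $r$ and $Q$ and with finitely many response values.*

PROOF. Give the markers $M$ distinct values $v_M\in[\frac14,\frac12]$. When treatment $j$ produces $M$, let the response be $\frac12\pm v_M$ with probabilities $\frac12\pm\varepsilon d_j(\omega)/(2v_M)$. The response reveals $M$ and has mean $\frac12+\varepsilon d_j(\omega)$. With $\theta_1=\frac12$, the expected utility of a strategy is

$$\tfrac12\gamma_1+\varepsilon\,E_\varepsilon\sum_t\alpha_td_{j_t}(\omega).$$

Each response distribution is within $C\varepsilon$, in total variation, of its value at $\varepsilon=0$. So under any strategy the law of $(\omega,j_t)$ is within $\min(1,C\varepsilon t)$ of its value at $\varepsilon=0$. Since $\sum\alpha_t<\infty$, the expectation above converges as $\varepsilon\to0$, uniformly over strategies.

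At $\varepsilon=0$ the signs are independent fair coins, so the limit is the gain of a randomized strategy in the marker problem. The strict inequality between the suprema therefore persists for small $\varepsilon>0$. □

Our markers come from the secret-sharing scheme of Shamir (1979). Fix $\ell\ge1$ and a prime $q>\ell$. For a residue $z$ modulo $q$, let

$$f(x)=z+\xi_1x+\dots+\xi_{\ell-1}x^{\ell-1},$$

where the $\xi_i$ are independent uniform residues and form part of the state. An *$\ell$-share of $z$* is a pair $(x,f(x))$, with $x$ drawn afresh and uniformly from the nonzero residues. The next lemma is Shamir's observation, and is immediate from Lagrange interpolation.

LEMMA 3. *The joint distribution of fewer than $\ell$ shares does not depend on $z$. Any $\ell$ shares determine $z$ unless two of their first coordinates agree. The probability $\eta$ of such agreement does not depend on the state and tends to zero as $q\to\infty$.*

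THEOREM 2. *If $r\ge2$ or $D\ge3$, then (A), (B), and regularity are equivalent.*

PROOF. We must show that (4) contradicts (B). By Lemma 1 we may suppose that $D=2$ and $t\ge2$. We may also take $r=2$, since further treatments can be copies of treatment 3.

Let $Z$ be a fair bit and $Y$ an independent uniform residue modulo $q$. Treatment 2 has constant payoff $-b$, and its marker is a $(t-1)$-share of $Z+Y$. Treatment 3 has payoff $2$ if $Z=1$ and $-2\kappa$ if $Z=0$, and its marker is $Y$. Thus $Ed_3=-(\kappa-1)$ and $Ed_3^+=1$. Put

$$g(s)=\gamma_s-\kappa\alpha_s-b(\gamma_1-\gamma_s).$$

By (4) we can choose $0<b<\kappa-1$ so that $g(t)<0<g(t+1)$. Let $g^*=\sup_{s>t}g(s)$, which is positive.

Consider a nonrandomized two-stage stopping strategy. If it uses treatment 1 in the first stage, then it ignores the markers and its gain is at most zero. Its gain is also at most zero if the first-stage markers are independent of $Z$.

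In the remaining case the first stage consists of $s$ patients on unknown treatments. By Lemma 3, at least $t-1$ of them receive treatment 2 and at least one receives treatment 3. Hence $s\ge t$. Since the weights are nonincreasing, the gain is at most

$$-b(\gamma_1-\gamma_s)-(\kappa-1)\alpha_s+\gamma_{s+1}=g(s).$$

So no stopping strategy gains more than $g^*$.

For $s>t$, give treatment 1 to patient 1, treatment 2 to patients $2,\dots,s-1$, and treatment 3 to patient $s$. In the second stage use treatment 3 if the markers show that $Z=1$, and treatment 1 otherwise. The gain is at least $g(s)+b-\eta\gamma_1$. For large $q$ its supremum over $s$ exceeds $g^*$, and Lemma 2 applies. □

One case is left. Put

$$G_k=\gamma_{k+1}/\gamma_1=E(N-k)^+/EN .$$

THEOREM 3. *If $r=1$ and $D=2$, then (A) and (B) are each equivalent to*

$$G_{k+\ell}\le G_kG_\ell\quad\text{for all } k,\ell\ge0. \tag{6}$$

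COMMENT. Regularity says that $G$ is log-concave. Condition (6) says, in the language of reliability theory, that the survival function $G$ is new better than used.

PROOF. Assume (6). By conditioning on the randomization, it suffices to prove (A) for a strategy $\tau$ with a fixed first stage and a pure last stage. Suppose the first stage has $k$ patients on treatment 1 and $\ell$ on treatment 2. Let the latter have total weight $w\gamma_1$. Since the weights are nonincreasing,

$$G_k-G_{k+\ell}\le w\le1-G_{k+\ell}. \tag{7}$$

If $\phi(\omega)$ is the probability that treatment 2 is chosen for the last stage, then $n_2(\tau,\omega)/\gamma_1=w+G_{k+\ell}\phi(\omega)$.

Put $p=G_{k+\ell}/G_\ell$, with $p=0$ if $G_{k+\ell}=0$, and put $p'=w+G_{k+\ell}-p$. By (6) and (7), $p'\ge G_k-p\ge0$ and $p+p'\le1$.

With probability $p$, let $\sigma$ give treatment 2 to the first $\ell$ patients and then apply the terminal rule of $\tau$. With probability $p'$ let it use treatment 2 throughout, and otherwise let it use treatment 1 throughout. Then

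$$n_2(\sigma,\omega)/\gamma_1=p[1-G_\ell+G_\ell\phi(\omega)]+p'=w+G_{k+\ell}\phi(\omega).$$

This proves (A).

Now suppose that (6) fails at $k,\ell$, which must both be positive. Choose $a$ with $G_\ell<a<G_{k+\ell}/G_k$, so that $0<a<1$. Let $Z$ be a fair bit. Let treatment 2 have payoff $2(1-a)$ if $Z=1$ and $-2$ if $Z=0$, and let its marker be an $\ell$-share of $Z$. Then $Ed_2=-a$ and $Ed_2^+=1-a$.

As before, a nonrandomized stopping strategy gains at most zero unless its first stage consists of $s\ge\ell$ patients on treatment 2. In that case its gain, divided by $\gamma_1$, is at most

$$-a(1-G_s)+(1-a)G_s=G_s-a<0 .$$

Now use a first stage with $k$ patients on treatment 1 followed by $\ell$ on treatment 2. Finish with treatment 2 if and only if the markers show that $Z=1$. The gain, divided by $\gamma_1$, is at least $G_{k+\ell}-aG_k-\eta$, which is positive for large $q$. By Lemma 2, (B) fails. □

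EXAMPLE 3. Witmer's Example 3 has discount sequence $(1,1,b,b,0,\dots)$ with $0<b<\frac12$, which is not regular. The only nontrivial cases of (6) are

$$2b(2+2b)\le(1+2b)^2,\qquad b(2+2b)\le2b(1+2b),$$

and both hold. This explains why he could dispense with treatment 1 in the first stage. By Theorem 2, stopping strategies cease to suffice for this sequence as soon as a third stage or a second unknown treatment is allowed.

COMMENT. Lemma 2 uses more than two response values, and we have not determined the exact two-stage class when responses are required to be Bernoulli. For $r=1$, condition (6) remains sufficient, and Example 2 shows that $m_t\le m_1$ for all $t$ is necessary. For $D\ge3$, Lemma 1 settles the Bernoulli case too.

**4. Trials with an arbitrary distribution on $N$.** By Example 2, applied to distributions on two points $1$ and $M$ with $M$ large, no bound on the ratio of regrets holds for all $Q$. The ratio of utilities, however, is bounded. In this section $r\ge2$. Put $\beta=1-1/r$ and

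$$c(r,D)=\left(\frac{r-r^{1/D}}{r-1}\right)^{D},\qquad c(r,\infty)=\lim_{D\to\infty}c(r,D)=r^{-1/(r-1)} .$$

For example, $c(2,2)\doteq0.343$, $c(2,3)\doteq0.405$, and $c(2,\infty)=\frac12$. The bound below is in the spirit of a prophet inequality. Indeed, as $r\to1$ the formula tends to $(1-1/D)^D$, the constant of Hill and Kertz (1983).

LEMMA 4. *Let $h\le D-1$ be finite and let $y_1,\dots,y_h\ge1$. Then*

$$\prod_{i=1}^h(\beta+y_i/r)^{-1}-\prod_{i=1}^hy_i^{-1}\le\beta\,c(r,D). \tag{8}$$

*For finite $D$, equality holds when $h=D-1$ and every $y_i$ equals*

$$y_*=r^{1/D}(r-1)/(r-r^{1/D})>1 .$$

PROOF. Let $D$ be finite. By adding terms $y_i=1$ we may take $h=D-1$. Let $y$ be the geometric mean of the $y_i$. By Hölder's inequality the left side of (8) is at most $(\beta+y/r)^{-h}-y^{-h}$.

This function vanishes at $1$ and at $\infty$. Its only critical point satisfies $y^D=r(\beta+y/r)^D$, so it is $y_*$. The value there is $\beta(\beta+y_*/r)^{-D}=\beta c(r,D)$.

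It follows also that $c(r,D)$ is nondecreasing in $D$, which gives the case $D=\infty$. □

THEOREM 4. *For any $Q$ and any $D$-stage strategy $\tau$ there is a $D$-stage stopping strategy $\sigma$ such that, for all $\omega$,*

$$n_j(\sigma,\omega)\ge n_j(\tau,\omega)\ \ (j\ge2),\qquad n_1(\sigma,\omega)\ge n_1(\tau,\omega)-c(r,D)\gamma_1 . \tag{9}$$

*Consequently $U\le[1+c(r,D)]V$ for every prior.*

PROOF. If $D$ is finite, make the last stage of $\tau$ pure. Let $\Gamma_i$ be the weight of the patients after stage $i$, with $\Gamma_0=\gamma_1$. Let $x_i\Gamma_{i-1}$ be the weight given to treatment 1 in stage $i$, with $x_i=0$ if $\Gamma_{i-1}=0$. Define

$$\pi_0=1,\qquad \pi_i=\frac{(\pi_{i-1}-x_i)^+}{1-\beta x_i}.$$

Then $\pi_i\le\pi_{i-1}$, and $\pi_i$ is known at the start of stage $i$. Rearranging the definition gives

$$\pi_ix_i/r\ \ge\ (1-\pi_i)(1-x_i)-(1-\pi_{i-1}), \tag{10}$$

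with equality when $\pi_i>0$.

At the start of stage $i$, if it has not already done so, $\sigma$ switches permanently to treatment 1 with probability $1-\pi_i/\pi_{i-1}$. If it does not switch, it copies stage $i$ of $\tau$ with one change. Each patient meant for treatment 1 receives a uniformly chosen unknown treatment, and that response is discarded.

As in Theorem 1, condition on the whole run of $\tau$. Then $\sigma$ is still copying in stage $i$ with probability $\pi_i$. Fix $j\ge2$. Let $S_i$ be the expected weight that $\sigma$ gives to $j$ in the first $i$ stages, less the weight that $\tau$ gives it.

In stage $i$, $\tau$ gives $j$ weight at most $(1-x_i)\Gamma_{i-1}-\Gamma_i$. So by (10),

$$\begin{aligned}
S_i-S_{i-1}&\ge\pi_ix_i\Gamma_{i-1}/r-(1-\pi_i)[(1-x_i)\Gamma_{i-1}-\Gamma_i]\\
&\ge(1-\pi_i)\Gamma_i-(1-\pi_{i-1})\Gamma_{i-1}.
\end{aligned}$$

Hence $S_i\ge(1-\pi_i)\Gamma_i\ge0$ for all $i$. This proves the first part of (9).

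In stage $i$, the expected weight that $\sigma$ gives to treatment 1 falls short of that of $\tau$ by at most $\pi_ix_i\Gamma_{i-1}$. This vanishes in a pure last stage, where $x_i$ is 0 or 1. It also vanishes once $\pi_i=0$. So it suffices to bound the sum over $i\le h$, where $h\le D-1$ is finite and $\pi_h>0$.

Put $P_i=\prod_{l\le i}(1-x_l)$, so that $\Gamma_i\le\gamma_1P_i$. Equality in (10) gives the telescoping sum

$$\sum_{i\le h}\pi_ix_iP_{i-1}=r(1-\pi_h)P_h .$$

For $i\le h$ we also have $x_i<1$ and $1-\beta\pi_i=(1-\beta\pi_{i-1})/(1-\beta x_i)$. Therefore

$$r(1-\pi_h)P_h=\frac1\beta\left[\prod_{i\le h}\frac{1-x_i}{1-\beta x_i}-\prod_{i\le h}(1-x_i)\right].$$

By Lemma 4, with $y_i=1/(1-x_i)$, this is at most $c(r,D)$. This completes the proof of (9).

All means are nonnegative, so (9) gives $U\le V+c(r,D)\theta_1\gamma_1$. Finally $V\ge\theta_1\gamma_1$, since treatment 1 may be used throughout. □

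THEOREM 5. *For every $r\ge2$ and $2\le D\le\infty$, the supremum of $U/V$ is $1+c(r,D)$. It is approached by Bernoulli trials in which $N$ is bounded and the unknown success probabilities are independent and identically distributed.*

PROOF. Let $D$ be finite. Our bound on $V$ will hold even for sequential stopping strategies, so the case $D=\infty$ follows by letting $D$ increase. Put

$$h=D-1,\qquad y=y_*,\qquad b=(\beta+y/r)^{-1}<1,\qquad e_i=b^{h-i},\qquad \Delta_i=e_i-e_{i-1}.$$

Let $L$ be an integer tending to infinity, and put $T_{-1}=0$ and $T_i=L^{3i}$. For $i=0,\dots,h$, *block $i$* consists of the patients $T_{i-1}<t\le T_i$.

Take $\alpha_t$ constant on each block and zero after $T_h$, with $\alpha_1=1$. Choose the constants so that blocks $i,\dots,h$ carry the fraction $y^{-i}$ of the total weight. For large $L$ this sequence is nonincreasing, so it defines $Q$.

Let $\theta_1=L^{-3h}$ and $p_l=L^{2-3l}$. Independently for each $j\ge2$, let $\theta_j=p_l$ with probability $\theta_1\Delta_l/p_l$, for $l=1,\dots,h$, and let $\theta_j=0$ otherwise. The probability that some unknown mean is nonzero is at most $rL^{-2}$. We measure utility in units of $\theta_1\gamma_1$.

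*A lower bound on $U$.* In stage $i\le h$, give treatment 1 to the remaining patients of block $i-1$. Then give each unknown treatment to $L^{3i-1}$ patients at the start of block $i$. As soon as a stage shows a success on an unknown treatment, adopt such a treatment permanently. If this never happens, use treatment 1 in the last stage.

The testing uses a fraction $o(1)$ of the weight. So the event that all unknown means are zero contributes $1-o(1)$. If $\theta_j=p_l$ and the other unknown means are zero, then $j$ is adopted by the end of stage $l$ with probability at least $1-e^{-L}$. This event contributes at least $\Delta_ly^{-l}-o(1)$. Summing the geometric series and using Lemma 4,

$$U\ge1+r\sum_{l=1}^h\Delta_ly^{-l}-o(1)=1+\frac{b^h-y^{-h}}{\beta}-o(1)=1+c(r,D)-o(1).$$

*An upper bound on $V$.* Consider a nonrandomized sequential stopping strategy. Its *failure path* is the sequence of assignments it makes when all responses to unknown treatments are failures. On this path, let $J$ be the number of the first $T_h$ patients who receive unknown treatments. Let $i\ge0$ be least with $J\le T_i$. Then $G_J\le y^{-i}$.

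Treatment 1 contributes at most $G_J+o(1)$. The unknown treatments contribute

$$\sum_{l=1}^h\Delta_lB_l,\qquad\text{where }\ B_l=\gamma_1^{-1}\sum_{j\ge2}E(n_j\mid\theta_j=p_l).$$

Given $\theta_j=p_l$, the probability of a success on an unknown treatment among the first $T_{l-1}$ patients is at most $rL^{-2}+L^{-1}$. Outside that event, the strategy follows its failure path through block $l-1$. Hence, uniformly over strategies,

$$B_l\le(1-y^{-l})+ry^{-l}+o(1).$$

If $l>i$ then $J\le T_{l-1}$. Outside the same event, the strategy then switches permanently to treatment 1 after patient $J$. So for such $l$ we have $B_l\le1-G_J+o(1)$.

Apart from $o(1)$, the utility is therefore at most

$$G_J+(1-e_i)(1-G_J)+\sum_{l=1}^i\Delta_l[1+(r-1)y^{-l}]\ \le\ v_i,$$

where

$$v_i=1-e_0+e_iy^{-i}+(r-1)\sum_{l=1}^i\Delta_ly^{-l}.$$

Now $v_0=1$, and the definition of $b$ gives

$$v_i-v_{i-1}=y^{-i}e_{i-1}\,[\,r/b-y-(r-1)\,]=0 .$$

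Thus $V\le1+o(1)$. Together with Theorem 4, this proves the result. □
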